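# Complete Certificates for the Robust Ultimate Error of Neural KKL Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known computable error bound for learned Kazantzis–Kravaris/Luenberger (KKL) observers can exceed the true error by an arbitrarily large factor. We give a sound and complete certificate for Lipschitz plants on a compact forward-invariant set, with a Lipschitz decoder and bounded measurement noise. Its infimum is the *robust ultimate error*, the limit of the worst-case ultimate error as a process disturbance tends to zero. This equals the undisturbed error when ω-limit points are dense in the chain recurrent set, as they are for the reverse Duffing and Van der Pol oscillators. For any $\kappa>0$, one-hidden-layer tanh networks of width $O(\delta^{-n_x-\kappa})$ certify the worst-case error under disturbances of size $\delta$ as a bound, up to an additive term of order a positive power of $\delta$. Here $n_x$ is the plant dimension. For such networks and $n_x\ge2$, the exponent $n_x$ cannot be lowered. The method extends to nonlinear latent dynamics on a compact invariant set. Finally, for rational polynomial plants of unrestricted dimension, no sound and mechanically checkable certificate is complete for the undisturbed error.

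## I. Introduction

An observer reconstructs the state of a dynamical system from its output. A KKL observer [1] passes the output through a stable linear filter and decodes the filter state. The ideal decoder is a left inverse of an encoder that solves a partial differential equation (PDE). General existence results are given in [2], [3]. Since neither map is usually known explicitly, both are often replaced by neural networks [4], [5].

Berin-Costain, Wang, Morris and Liu [6] obtained a verifiable ultimate error bound for such observers. It combines the PDE residual, the reconstruction error and a Lipschitz constant of the decoder. Berin-Costain, Liu and Morris [7] then modified the observer to remove its noise-free bias, and proved an input-to-state bound under a contraction condition on a tube.

Both results are one-sided. When a bound fails to meet a specification, it does not show whether the observer or the analysis is at fault. The loss can be severe. We show that, for the reverse Duffing oscillator with any fixed positive noise level, the bound of [6] tends to infinity whenever training drives its noise-free value to zero.

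This paper gives a certificate that is complete for the robust ultimate error. For a Lipschitz plant on a compact forward-invariant set and a Lipschitz decoder, Theorem 1 shows that every number above this error can be certified. The observer is left unchanged. The certificate consists of networks in the plant state alone, their width is bounded explicitly, and the same networks serve all decoders and noise levels. Theorem 2 treats nonlinear latent dynamics on a compact invariant set, including those of [7]. Theorem 3 shows that the width exponent is optimal for one-hidden-layer networks when $n_x\ge2$. Theorem 4 shows that robustness cannot be dropped in general.

The method builds on several earlier ideas. The link between Lyapunov functions and chain recurrence is due to Conley [8]; see [9] for a smooth theory covering differential inclusions, [10] for vanishing perturbations, and [11] for algorithms. Perturbed reachable sets are used to construct barrier functions in [12]. Auxiliary functions are used to bound attractors in [13], [14], and certificates that a region is visited only finitely often appear in [15]. What is added here is a two-function test for the limiting region with a quantitative converse, and its use to identify and certify the robust error of a KKL observer.

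## II. Preliminaries

### A. KKL Observers

Consider the plant and observer

$$\dot x=f(x),\qquad y=h(x)+v(t),\qquad \|v(t)\|\le\bar v,\tag{1}$$

$$\dot{\hat z}=A\hat z+By,\qquad \hat x=D(\hat z).\tag{2}$$

Here $x\in\mathbb R^{n_x}$, $\hat z\in\mathbb R^{n_z}$, the noise $v$ is measurable, and $D$ is the learned decoder. We write $\mathcal X_\delta$ for the closed $\delta$-neighbourhood of a set $\mathcal X$.

**Assumption 1.** The set $\mathcal X$ is nonempty, compact and forward invariant for (1). The maps $f,h$ are bounded and Lipschitz, and $\ell>0$ is a Lipschitz constant of $f$. The decoder is $L$-Lipschitz. Also, $\|e^{At}\|\le c_Ae^{-\lambda t}$ for $t\ge0$, with $\lambda>0$.

The errors studied below depend only on the values of $f,h$ on $\mathcal X_1$, so a cutoff extends the results to locally Lipschitz plants. No observability assumption is needed.

Let $\phi_t$ be the flow of $f$. The KKL map [2] is the continuous function

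$$\mathcal T(x)=\int_0^\infty e^{As}Bh(\phi_{-s}x)\,ds.\tag{3}$$

The residual of a candidate encoder $S$ is

$$\mathcal R_S(x)=\frac{\partial S}{\partial x}(x)f(x)-AS(x)-Bh(x).$$

We also use the standard reachable sets of a stable linear system [16],

$$\mathcal G=\Big\{\int_0^\infty e^{As}u(s)\,ds:\|u(s)\|\le1\Big\},\qquad \mathcal W=\Big\{\int_0^\infty e^{As}Bu(s)\,ds:\|u(s)\|\le1\Big\}.$$

They are compact and convex, and contain $0$. Let $\gamma_{\mathcal G}$ and $\gamma_{\mathcal W}$ be the largest norms of their elements.

### B. Worst-Case Errors and Known Results

For $\delta\in[0,1]$, a *$\delta$-trajectory* is an absolutely continuous curve in $\mathcal X_\delta$ with $\dot x=f(x)+d(t)$ and $\|d(t)\|\le\delta$ almost everywhere. Define

$$\beta_\delta=\sup\,\limsup_{t\to\infty}\|\hat x(t)-x(t)\|,\qquad \beta_+=\lim_{\delta\downarrow0}\beta_\delta .$$

The supremum is over $\delta$-trajectories on $[0,\infty)$, admissible noises and initial states $\hat z(0)$. Thus $\beta_0$ is the worst-case ultimate error of (1)–(2). We call $\beta_+\ge\beta_0$ the *robust ultimate error*.

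Let $\mathcal C_\delta$ be the union of all periodic $\delta$-trajectories. We call $\mathcal C=\bigcap_{\delta>0}\overline{\mathcal C_\delta}\subset\mathcal X$ the *chain recurrent set* (compare [9]). Let $\Omega$ be the union of the ω-limit sets of the solutions of (1) in $\mathcal X$.

For a learned encoder $\hat{\mathcal T}$, the bound of [6, Props. 2–3] is

$$\beta_0\le\mathcal E+\mathcal L\,(c_1\bar{\mathcal R}+c_2\bar v).\tag{4}$$

Here $\bar{\mathcal R}=\max_{\mathcal X}\|\mathcal R_{\hat{\mathcal T}}\|$, $\mathcal E=\max_{\mathcal X}\|D(\hat{\mathcal T}(x))-x\|$, and $\mathcal L$ is a Lipschitz constant of $D$ (see Remark 2). The gains $c_1,c_2$ come from a quadratic Lyapunov estimate that holds for arbitrary bounded forcing. Hence $c_1\ge\gamma_{\mathcal G}$ and $c_2\ge\gamma_{\mathcal W}$.

Below, a *network of width $N$* is a map $a_0+\sum_{j=1}^Na_j\tanh(w_j^\top\xi+b_j)$. We need the following consequence of classical approximation theory.

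**Lemma 1.** *Fix a cube in $\mathbb R^m$ and positive constants $a,\kappa,c,C_0,C_1,\dots$. There is $C$ with the following property. Let $\delta\in(0,1]$, and let $g$ be smooth with $\|g\|_{C^k(\mathbb R^m)}\le C_k\delta^{-a-k}$ for all $k$. Then some network of width at most $C\delta^{-m-\kappa}$ is within $c\delta$ of $g$ in $C^1$ on the cube.*

*Proof.* By the simultaneous Jackson theorem [17], there is a polynomial of degree at most $N$ whose $C^1$ error on the cube is at most $C_k'N^{1-k}\|g\|_{C^k}$. Choose $k$ with $(k-1)\kappa/m\ge a+2$, and let $N$ be a large multiple of $\delta^{-1-\kappa/m}$. The error is then at most $c\delta/2$.

Following [18], choose $b$ at which neither $\tanh$ nor any of its derivatives vanishes. Each monomial is a multiple of a $w$-derivative of $\tanh(w^\top\xi+b)$ at $w=0$. Difference quotients on the grid $w\in\varepsilon\{0,\dots,N\}^m$ converge to these derivatives in $C^1$ on the cube as $\varepsilon\to0$. So $(N+1)^m$ neurons suffice. ∎

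## III. Complete Estimation Error Certificate

The certificate first identifies a region in which the plant eventually stays. It then encloses the observer state over that region, and evaluates the decoder on the enclosure.

### A. Certified Region Selection

In this subsection we consider the more general system $\dot\xi=F(\xi,u)$, with $\xi\in\mathbb R^m$ and a measurable input taking values in a compact set $\mathcal I$. The map $F$ is continuous, bounded by $M\ge1$, and $\ell$-Lipschitz in $\xi$. The set $\mathcal X\subset\mathbb R^m$ is compact. We define $\delta$-trajectories and $\mathcal C_\delta$ as before, allowing any input, and write $\dot V=\nabla V(\xi)^\top F(\xi,u)$.

Two $C^1$ functions $U,V$ form a *localizing pair* if, for all $\xi\in\mathcal X$ and $u\in\mathcal I$,

$$V(\xi)\in\mathbb Z\ \Rightarrow\ \dot V<0,\qquad\qquad U(\xi)\ge0\ \Rightarrow\ \dot U+\dot V<0.\tag{5}$$

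The *retained region* of the pair is $\mathcal K=\{\xi\in\mathcal X:U(\xi)\le1\}$. The *trivial pair* $U\equiv-1$, $V\equiv1/2$ retains all of $\mathcal X$.

**Proposition 1.** *For every localizing pair there is $\delta_0>0$ such that each $\delta_0$-trajectory on $[0,\infty)$ satisfies $U(\xi(t))<1$ for all large $t$.*

*Proof.* By compactness there are $\delta_0,c>0$ such that, almost everywhere along any $\delta_0$-trajectory,

$$\operatorname{dist}(V,\mathbb Z)\le c\ \Rightarrow\ \tfrac{d}{dt}V\le-c,\qquad U\ge0\ \Rightarrow\ \tfrac d{dt}(U+V)\le-c.$$

Thus $V(\xi(t))$ is strictly decreasing near every time at which it is an integer, so it takes each integer value at most once. Being bounded, it stays in an open interval of length one after some time $t_0$.

Since $U+V$ is bounded, $U(\xi(t_1))<0$ for some $t_1>t_0$. Suppose $t>t_1$ and $U(\xi(t))>0$, and let $s$ be the last zero of $U(\xi(\cdot))$ before $t$. Then $U+V$ decreases on $[s,t]$, and

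$$U(\xi(t))<V(\xi(s))-V(\xi(t))<1.\qquad∎$$

The main technical step is the following converse.

**Proposition 2.** *For every $\kappa>0$ there is $C=C(\mathcal X,M,\ell,\kappa)$ with the following property. For each $\delta\in(0,1]$ there is a localizing pair of networks of width at most $C\delta^{-m-\kappa}$ such that every point of $\mathcal K$ is within $\delta$ of a point of $\mathcal C_\delta$.*

*Proof.* We may assume $\ell\ge1$. It suffices to treat $\delta\le1/2$ and prove the claim with $\mathcal C_{2\delta}$ in place of $\mathcal C_\delta$. Put $r=\delta/(2\ell)$, and choose an $r/8$-net $\mathcal N\subset\mathcal X$ with $O(\delta^{-m})$ points.

*Step 1: classifying the net points.* For $p\in\mathcal N$, let $\Gamma_p(\tau)$ be the closure of the set of endpoints of $\delta$-trajectories that start at $p$ and have duration at least $\tau$. Set

$$g_p(\tau)=\min\{r,\operatorname{dist}(p,\Gamma_p(\tau))\},$$

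where the distance to the empty set is infinite. This function is nondecreasing, and $g_p(0)=0$. A trajectory that ends within $r$ of $p$ can be continued for time $r/M$ inside $\mathcal X_{2r}\subset\mathcal X_\delta$. Hence $g_p(\tau+t)\le g_p(\tau)+Mt$ for $0\le t\le r/M$, and $g_p$ is continuous.

Call $p$ *returning* if $g_p(1)<r$. In that case some $\delta$-trajectory $\xi$ of duration $t_1\ge1$ joins $p$ to a point $q$ with $\|q-p\|<r$. The curve $\xi(t)+(t/t_1)(p-q)$ is closed and lies in $\mathcal X_{2\delta}$. It solves the differential equation with error at most $\delta+r+\ell r\le2\delta$. Therefore $p\in\mathcal C_{2\delta}$.

Call the other net points *transient*. For each of them choose $\tau_p$ with $g_p(\tau_p)=r/2$, and let $d_p=\operatorname{dist}(\cdot,\Gamma_p(\tau_p))$.

*Step 2: a barrier through each transient point.* Suppose $d_p$ is differentiable at $\xi\in\mathcal X_{r/16}$ and $0<d_p(\xi)\le r$. Let $q\in\Gamma_p(\tau_p)$ be nearest to $\xi$. Then $\nu:=\nabla d_p(\xi)=(\xi-q)/\|\xi-q\|$, and $q$ is interior to $\mathcal X_\delta$.

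Fix $u\in\mathcal I$. By continuous dependence on initial data, the solution of $\dot q=F(q,u)+\delta\nu$ starting at $q$ stays in $\Gamma_p(\tau_p)$ for a short time. It cannot come closer to $\xi$, so $\nu^\top F(q,u)\le-\delta$. Consequently

$$\nabla d_p(\xi)^\top F(\xi,u)\le-\delta+\ell r=-\ell r.\tag{6}$$

Let $s_p$ be the convolution of $d_p/r$ with a standard mollifier of radius $r/16$. If $\xi\in\mathcal X$ and $s_p(\xi)\in[1/4,3/4]$, then $r/8\le d_p\le7r/8$ on the ball of radius $r/16$ about $\xi$. Averaging (6) over this ball gives

$$\dot s_p\le-\ell+\ell/16\le-1/2.\tag{7}$$

Moreover, $d_p(p)=r/2$ implies $s_p(\xi)\in[5/16,11/16]$ whenever $\|\xi-p\|\le r/8$.

*Step 3: adding the barriers.* Let $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[3/4,\infty)$. In between, let

$$\psi=\frac1{1+e^{-\chi}},\qquad \chi(s)=\frac1{3/4-s}-\frac1{s-1/4}.$$

Then $\psi$ is smooth. Since $\chi'\ge32$, we have $\psi'\ge16\operatorname{dist}(\psi,\mathbb Z)$. Put $W=\sum_p\psi(s_p)$, summing over the transient points. By (7) and the subadditivity of $\operatorname{dist}(\cdot,\mathbb Z)$,

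$$\dot W\le-\tfrac12\sum_p\psi'(s_p)\le-8\operatorname{dist}(W,\mathbb Z)\quad\text{on }\mathcal X.\tag{8}$$

At points of $\mathcal X$ within $r/8$ of a transient point, the first inequality also gives $\dot W\le-c_0$, for an absolute constant $c_0>0$.

By mollifying an indicator function, choose a smooth $U$ that equals $-1$ within $r/8$ of the returning points, equals $2$ at distance at least $r$ from all of them, and has $\|U\|_{C^k}=O(r^{-k})$. Choose a positive integer $J=O(1/\delta)$ with $Jc_0\ge1+\sup|\dot U|$, and set $V=JW+1/2$. We claim that, on $\mathcal X$,

$$\operatorname{dist}(V,\mathbb Z)\le\tfrac14\ \Rightarrow\ \dot V\le-2,\qquad U>-1\ \Rightarrow\ \dot U+\dot V\le-1.\tag{9}$$

In the first case, $J\operatorname{dist}(W,\mathbb Z)\ge\operatorname{dist}(JW,\mathbb Z)\ge1/4$, and (8) applies. In the second case, any net point within $r/8$ is transient, so $\dot V\le-Jc_0$.

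*Step 4: passing to networks.* Both $U$ and $V$ have $C^k$ norm $O(\delta^{-m-1-k})$. By Lemma 1, networks of the stated width approximate their values within $1/4$ and their gradients within $1/(4M)$ on $\mathcal X$. By (9), these networks satisfy (5). At a point they retain, the original $U$ is less than $2$. Such a point is within $r$ of a returning point. ∎

### B. Observer-Coordinate Error Bound

The next result encloses the observer state. It also shows that the noise can realize the whole of its part of the enclosure.

**Proposition 3.** *Let Assumption 1 hold and let $S$ be $C^1$. Suppose a $\delta$-trajectory eventually stays in a compact set $\mathcal Y$, and put $\varrho=\max_{\mathcal Y}(\|\mathcal R_S\|+\delta\|\partial S/\partial x\|)$. Then*

$$\operatorname{dist}\big(\hat z(t)-S(x(t)),\ \varrho\mathcal G+\bar v\mathcal W\big)\to0.\tag{10}$$

*If $x(t_j)\to p$ for some sequence $t_j\to\infty$, then for every $w\in\mathcal W$,*

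$$\|D(S(p)+\bar vw)-p\|\le\beta_\delta+L\gamma_{\mathcal G}\varrho.\tag{11}$$

*Proof.* The error $e=\hat z-S(x)$ satisfies

$$\dot e=Ae-\mathcal R_S(x)-\frac{\partial S}{\partial x}(x)d+Bv.$$

Variation of constants gives $e(t)=\varrho g(t)+n(t)+o(1)$, where $g(t)\in\mathcal G$ and

$$n(t)=\int_0^te^{As}Bv(t-s)\,ds\in\bar v\mathcal W.$$

This proves (10).

For (11), write $w=\int_0^\infty e^{As}Bu(s)\,ds$, and pass to a subsequence with $t_j-t_{j-1}\to\infty$. Set $v(t)=\bar v\,u(t_j-t)$ on $(t_{j-1},t_j]$. Then $n(t_j)\to\bar vw$, so

$$\limsup_j\|\hat z(t_j)-S(p)-\bar vw\|\le\gamma_{\mathcal G}\varrho.$$

The Lipschitz property of $D$ now gives (11). ∎

The map $\mathcal T$ need not be differentiable, but networks with small residual always exist.

**Proposition 4.** *Let Assumption 1 hold. Fix $\kappa>0$ and $\alpha\in(0,1]$ with $\alpha\ell<\lambda$. There is $C$ such that, for each $\delta\in(0,1]$, some network $S$ of width at most $C\delta^{-n_x-\kappa}$ satisfies*

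$$\|\mathcal R_S\|+\delta\Big\|\frac{\partial S}{\partial x}\Big\|+\|S-\mathcal T\|\le C\delta^\alpha\quad\text{on }\mathcal X_1.\tag{12}$$

*Proof.* Let $\mathcal T_\tau$ be the integral (3) truncated at $\tau=\ell^{-1}\log(1/\delta)$. Since $e^{-\lambda\tau}\le\delta^\alpha$, we have $\|\mathcal T_\tau-\mathcal T\|=O(\delta^\alpha)$. By Gronwall's inequality, the Lipschitz constant of $\mathcal T_\tau$ is at most a constant times

$$\int_0^\tau e^{(\ell-\lambda)s}\,ds\le\frac{e^{(1-\alpha)\ell\tau}}{\lambda-\alpha\ell}=O(\delta^{\alpha-1}).$$

Differentiating along the flow shows that, wherever $\mathcal T_\tau$ is differentiable, its residual is $-e^{A\tau}Bh(\phi_{-\tau}x)=O(\delta^\alpha)$.

Now mollify $\mathcal T_\tau$ at radius $\delta$. This changes its values by $O(\delta^\alpha)$. Since $f$ and $h$ vary by $O(\delta)$ on a ball of that radius, the new residual differs from the mollified old residual by $O(\delta\cdot\delta^{\alpha-1}+\delta)$. The mollified map therefore satisfies (12). Its $C^k$ norm is $O(\delta^{-k})$, so Lemma 1 applies to each component. ∎

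### C. Error Bound on State Estimation

A *certificate* is a triple $(S,U,V)$ consisting of a $C^1$ encoder and a localizing pair for the plant. With $\bar R=\max_{\mathcal K}\|\mathcal R_S\|$, its value is

$$\mathcal B=\max\big\{\|D(S(x)+e)-x\|:\ x\in\mathcal K,\ e\in\bar R\,\mathcal G+\bar v\,\mathcal W\big\}.\tag{13}$$

None of $S,U,V$ enters the observer (2).

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Every certificate satisfies $\beta_0\le\beta_+\le\mathcal B$.*

*(ii) Fix $\kappa>0$ and $\alpha\in(0,1]$ with $\alpha\ell<\lambda$. For each $\delta\in(0,1]$ there is a certificate made of networks of width at most $C\delta^{-n_x-\kappa}$ such that, simultaneously for all Lipschitz decoders and all $\bar v\ge0$,*

$$\mathcal B\le\beta_\delta+\delta+CL\delta^\alpha.\tag{14}$$

*The constant $C$ depends only on $\mathcal X,A,B,c_A,\lambda,\alpha,\kappa$ and on the bounds and Lipschitz constants of $f,h$.*

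*(iii) The infimum over all certificates, or over those made of networks, is*

$$\inf\mathcal B=\beta_+=\max_{x\in\mathcal C,\ w\in\mathcal W}\|D(\mathcal T(x)+\bar vw)-x\|.\tag{15}$$

*If $\mathcal C\subset\overline\Omega$, this number equals $\beta_0$.*

*Proof.* (i) For $\delta\le\delta_0$, Proposition 1 shows that each $\delta$-trajectory eventually stays in $\mathcal K^\delta=\{x\in\mathcal X_\delta:U(x)\le1\}$. In particular, $\mathcal K$ is nonempty. Let $\varrho_\delta$ be the constant of Proposition 3 for $\mathcal Y=\mathcal K^\delta$. By (10), $\beta_\delta$ is at most the maximum (13) formed with $\mathcal K^\delta$ and $\varrho_\delta$. As $\delta\downarrow0$, the compact sets $\mathcal K^\delta$ decrease to $\mathcal K$ and $\varrho_\delta\to\bar R$. These maxima therefore converge to $\mathcal B$.

(ii) Take $U,V$ from Proposition 2 and $S$ from Proposition 4. They do not depend on $D$ or $\bar v$. Let $x\in\mathcal K$, $g\in\mathcal G$ and $w\in\mathcal W$. Choose $p\in\mathcal C_\delta$ with $\|x-p\|\le\delta$. By (12), both $\bar R$ and $\|S(x)-S(p)\|$ are $O(\delta^\alpha)$. Hence

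$$\|D(S(x)+\bar Rg+\bar vw)-x\|\le\|D(S(p)+\bar vw)-p\|+\delta+CL\delta^\alpha.$$

Apply (11) to a periodic $\delta$-trajectory through $p$, with $\mathcal Y=\mathcal X_1$. By (12) we have $\varrho=O(\delta^\alpha)$, and (14) follows.

(iii) Parts (i) and (ii) give $\inf\mathcal B=\beta_+$. Define the continuous function

$$H(x)=\max_{w\in\mathcal W}\|D(\mathcal T(x)+\bar vw)-x\|.$$

For the certificates in (ii), (12) gives $\mathcal B\le\max_{\mathcal K}H+CL\delta^\alpha$. As $\delta\to0$, their retained regions accumulate only on $\mathcal C$. Hence $\mathcal C$ is nonempty and $\beta_+\le\max_{\mathcal C}H$.

Conversely, (11) and (12) give $H\le\beta_\delta+CL\delta^\alpha$ on $\mathcal C_\delta$, and therefore on $\mathcal C$. Letting $\delta\to0$ proves (15).

Finally, apply (11) to undisturbed trajectories, using encoders from Proposition 4 of increasing accuracy. This gives $H\le\beta_0$ on $\Omega$, and so on $\overline\Omega$. If $\mathcal C\subset\overline\Omega$, then $\beta_+\le\beta_0$. ∎

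**Remark 1 (Verification).** The conditions (5) can be written as

$$\min\{-\sin^2(\pi V),\dot V\}<0,\qquad\min\{U,\dot U+\dot V\}<0.$$

These and the residual bound are problems in $n_x$ variables. The problem (13) has $n_x+n_z$ variables and involves no derivatives. The sets $\mathcal G$ and $\mathcal W$ have support functions $\int_0^\infty\|e^{A^\top s}\nu\|\,ds$ and $\int_0^\infty\|B^\top e^{A^\top s}\nu\|\,ds$, which give arbitrarily tight outer polytopes. A claim $\mathcal B<b$ thus reduces to strict inequalities on compact sets. Given convergent enclosures of the functions and of $\mathcal X$, branch and bound confirms such a claim in finitely many steps whenever it is true.

**Remark 2 (Comparison with (4)).** Take $S=\hat{\mathcal T}$ and the trivial pair. If $D$ is $\mathcal L$-Lipschitz on the tube $\hat{\mathcal T}(\mathcal X)+\bar{\mathcal R}\mathcal G+\bar v\mathcal W$, then

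$$\mathcal B\le\mathcal E+\mathcal L(\gamma_{\mathcal G}\bar{\mathcal R}+\gamma_{\mathcal W}\bar v)\le\mathcal E+\mathcal L(c_1\bar{\mathcal R}+c_2\bar v).\tag{16}$$

So Theorem 1 implies (4).

The arXiv version of [6] defines $\mathcal L$ on $\hat{\mathcal T}(\mathcal X)$ alone, which is not sufficient. Take $f=0$, $h(x)=x$, $\mathcal X=[-1,1]$, $A=-\operatorname{diag}(1,2,3)$ and $B=(1,1,1)^\top$, with

$$\hat{\mathcal T}(x)=(x,x/2,x/3),\qquad D(z)=z_1+k(z_1-2z_2),\quad k>0.$$

Then $\bar{\mathcal R}=\mathcal E=0$, and the Lipschitz constant on $\hat{\mathcal T}(\mathcal X)$ is $6/7$ for every $k$. However,

$$\beta_0=\bar v\int_0^\infty|(1+k)e^{-s}-2ke^{-2s}|\,ds\ge(k/2-1)\bar v.$$

### D. Nonlinear Latent Dynamics

Keep the plant of Assumption 1, and replace (2) by $\dot{\hat z}=\varphi(\hat z,y)$, $\hat x=D(\hat z)$, with $\varphi$ and $D$ locally Lipschitz. Let $\mathcal Y\subset\mathcal X\times\mathbb R^{n_z}$ be a compact set that projects onto $\mathcal X$ and is forward invariant for every admissible noise.

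After a cutoff outside $\mathcal Y_1$, Section III-A applies to $\xi=(x,\hat z)$ on $\mathcal Y$, with input $v$. Put $\Phi(\xi)=\|D(\hat z)-x\|$. Let $\Phi_\delta$ be the supremum of $\limsup_{t\to\infty}\Phi(\xi(t))$ over $\delta$-trajectories of this joint system, and let $\Phi_+=\lim_{\delta\downarrow0}\Phi_\delta$. Below, $\sigma$ denotes a positive function tending to zero at infinity.

**Theorem 2.** *In this setting the following hold.*

*(i) Every localizing pair satisfies $\Phi_0\le\Phi_+\le\max_{\mathcal K}\Phi$. For each $\kappa>0$, networks of width $O(\delta^{-n_x-n_z-\kappa})$ achieve $\max_{\mathcal K}\Phi\le\Phi_\delta+O(\delta)$. Hence the infimum of the certified bounds is $\Phi_+$.*

*(ii) If all solutions in $\mathcal Y$ satisfy $\Phi(\xi(t))\le b+\sigma(t)$, then $\Phi_+\le b$.*

*(iii) Suppose $\mathcal C\subset\overline\Omega$ for the plant. Suppose also that any two solutions in $\mathcal Y$ with the same plant trajectory and the same noise satisfy $\|\hat z_1(t)-\hat z_2(t)\|\le\sigma(t)$. Then $\Phi_+=\Phi_0$.*

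*Proof.* Let $L'$ be a Lipschitz constant of $\Phi$ on $\mathcal Y_1$. Part (i) follows from Propositions 1 and 2, because $\Phi\le\Phi_\delta$ on every periodic $\delta$-trajectory. The same argument gives points $\xi_k$ on periodic $\delta_k$-trajectories with $\delta_k\to0$ and $\Phi(\xi_k)\to\Phi_+$. We may assume $\xi_k\to(x_*,z_*)$, and then $x_*\in\mathcal C$.

Fix $t>0$. Follow the $k$th periodic trajectory backward from $\xi_k$ for time $t$, and move to a nearest point of $\mathcal Y$. Let $\eta_k$ be the undisturbed solution on $[0,t]$ from that point, driven by the noise $v_k$ of this trajectory segment. Gronwall's inequality gives $\eta_k(t)\to(x_*,z_*)$. Under the hypothesis of (ii), it follows that $\Phi_+\le b+\sigma(t)$. Letting $t\to\infty$ proves (ii).

For (iii), keep $t$ fixed. By compactness and Gronwall's inequality there is $\varepsilon>0$ with the following property: two solutions in $\mathcal Y$ with the same noise, whose initial plant states are within $\varepsilon$, are within $2\sigma(t)$ at time $t$.

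Choose $p\in\Omega$ with $\|\phi_{-t}p-\phi_{-t}x_*\|<\varepsilon/2$. Choose a solution in $\mathcal Y$ and times $t_j$ with $x(t_j)\to p$ and $t_{j+1}-t_j>t$. For a fixed large $k$, replay the noise $v_k$ on each interval $[t_j-t,t_j]$. For all large $j$, the plant state at time $t_j-t$ is within $\varepsilon$ of that of $\eta_k(0)$. Hence

$$\Phi_0\ge\Phi(\eta_k(t))-2L'\sigma(t).$$

Let $k\to\infty$ and then $t\to\infty$. ∎

**Remark 3.** For the residual-corrected observer, [7, Thm. 2] assumes that the latent dynamics contract on a tube with convex fibres. It proves that the tube is invariant and that the error is at most $L_Q\Delta(\bar v)/\alpha$, in the notation of that paper, plus a uniformly decaying term. When the maps involved are locally Lipschitz, part (ii) shows that our infimum is at most this bound. Contraction also gives the second hypothesis of (iii). So if $\mathcal C\subset\overline\Omega$, our infimum is the true worst-case ultimate error over solutions in the tube. Part (i) needs no contraction.

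## IV. Limits of Certification

Both results in this section hold already for $h(x)=x$ and $D\equiv0$, where the estimation error is $\|x(t)\|$.

### A. Network Width

**Theorem 3.** *Let $n_x\ge2$ and let $\mathcal X$ be the closed unit ball. There is $c>0$ such that, for every small $\delta$, some smooth $f$ has the following properties. It is bounded by $1$, is $1$-Lipschitz, leaves $\mathcal X$ forward invariant, and has $\beta_\delta\le1/4$. In every certificate with $\mathcal B\le1/2$ whose $U,V$ are one-hidden-layer tanh networks, their total width is at least $c\,\delta^{-n_x}/\log(1/\delta)$.*

The constant in Theorem 1(ii) is uniform over these plants, so the exponent $n_x$ there cannot be lowered.

*Proof.* Write $n=n_x$. For small $\rho>0$, let $\mathcal P$ consist of the points $p\in3\rho\mathbb Z^n$ with $0.6\le\|p\|\le0.9$. It has $k\asymp\rho^{-n}$ elements. The balls of radius $\rho$ about them are disjoint and lie in $\{1/2<\|x\|<1\}$.

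Let $O_p(\theta)$ be the rotation by $\theta$ in a fixed two-dimensional subspace containing $p$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For $E\subset\mathcal P$, define a diffeomorphism by

$$\Psi(x)=p+O_p\big(\pi\chi(\|x-p\|/\rho)\big)(x-p)$$

on the balls with $p\in E$, and by $\Psi(x)=x$ elsewhere. Its Jacobian $\Psi'$ and the inverse Jacobian are bounded by a constant $C_1$, and its second derivatives are $O(1/\rho)$. These bounds are uniform in $E$. Set

$$f_E(x)=-c'\rho\,\Psi'(x)^{-1}\Psi(x),$$

with a cutoff outside $\mathcal X_1$. For a small constant $c'>0$, this field is bounded by $1$ and is $1$-Lipschitz. It points inward on the boundary of $\mathcal X$.

Along a $\delta$-trajectory, $\zeta=\Psi(x)$ satisfies $\dot\zeta=-c'\rho\zeta+\Psi'(x)d$. Taking $\rho=4C_1\delta/c'$ gives $\limsup\|\zeta\|\le1/4$, and hence $\beta_\delta\le1/4$.

If $\mathcal B\le1/2$, no point of $\mathcal P$ is retained, so $\dot U+\dot V<0$ on $\mathcal P$. We have $f_E(p)=c'\rho p$ for $p\in E$ and $f_E(p)=-c'\rho p$ otherwise. Thus $p^\top\nabla(U+V)(p)$ is negative on $E$ and positive on $\mathcal P\setminus E$. If total width $N$ suffices for every $E$, networks of width $N$ realize all $2^k$ such sign patterns.

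We count the patterns using a substitution from [19]. Since $p$ is a lattice point, $p^\top\nabla(U+V)(p)$ is a rational function of the $s=(2n+1)N$ quantities $a_jw_{ji}$, $e^{2b_j}$ and $e^{6\rho w_{ji}}$. Clearing positive denominators gives a polynomial of degree $q=O(N/\rho)$ with the same sign. Warren's theorem [20] states that $k\ge s$ polynomials of degree at most $q$ in $s$ variables have at most $(4eqk/s)^s$ strict sign patterns. Hence either $s>k$ or $2^k\le(Ck/\rho)^s$. Both cases give the stated bound. ∎

### B. The Undisturbed Error

Theorem 1 is complete for $\beta_+$, which may exceed $\beta_0$. We now show that no effective method closes this gap for all plants, even with exact symbolic data. Related undecidability results for the stability of polynomial vector fields appear in [21], [22].

**Theorem 4.** *Fix a rational $\varepsilon_0\in(0,1)$. Consider polynomial plants with rational coefficients and of unrestricted dimension, on compact forward-invariant sets defined by rational polynomial inequalities. No algorithm halts on every instance with $\beta_0\le\varepsilon_0$ and on no instance with $\beta_0\ge2$.*

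Searching through finite proofs would give such an algorithm for any sound, mechanically checkable certificate that is complete for $\beta_0$. So no such certificate exists, even if a constant factor of loss is allowed.

*Proof.* By Matiyasevich's theorem [23], the integer polynomials without a zero in nonnegative integers are not recursively enumerable. Given an integer polynomial $P$ of degree $d\ge1$ in $k$ variables, we construct a plant with $\beta_0\ge2$ if $P$ has a zero in $\mathbb N^k$, and $\beta_0\le\varepsilon_0$ otherwise.

*Step 1: detecting integers by resonance.* For $s\in(0,1]$ and $q\in[0,1]^k$, put $a=q/s$ and $\varepsilon=s^d/H$. Choose an integer $H\ge100k$ so large that moving each coordinate of $a$ by at most $\varepsilon$ changes $P$ by at most $1/2$. Such an $H$ is computable and independent of $s,q$, because $\nabla P=O(s^{1-d})$ on $[-2/s,2/s]^k$.

Consider complex states with $|\zeta|=1$ and

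$$\dot\zeta=i\zeta,\qquad \dot w_j=(ia_j-\varepsilon^3)w_j+\frac{\varepsilon^3}{1-(1-\varepsilon)\zeta},\qquad j=1,\dots,k.$$

The discs $|w_j|\le1/\varepsilon$ are forward invariant. Every solution approaches the periodic solution

$$w_j^*=\sum_{n\ge0}\frac{\varepsilon^3(1-\varepsilon)^n\zeta^n}{\varepsilon^3+i(n-a_j)}.$$

The terms with $|n-a_j|\ge\varepsilon$ contribute at most $\varepsilon$ in total. There is at most one other term, and its modulus is at most $1$. Therefore:

- $|w_j^*|\le1+\varepsilon$ always;
- $|w_j^*|\le\varepsilon$ if $\operatorname{dist}(a_j,\mathbb N)\ge\varepsilon$;
- $|w_j^*|\ge(1-\varepsilon)^{a_j}-\varepsilon\ge1-2/H$ if $a_j\in\mathbb N$.

Define

$$g=\sum_j|w_j|^2-k+\tfrac12-4P(a)^2.$$

If $a\in\mathbb N^k$ is a zero of $P$, then $g\ge0.4$ on the periodic solution. If $P$ has no such zero, then for every $a$ either some $a_j$ is at distance at least $\varepsilon$ from $\mathbb N$, or $|P(a)|\ge1/2$. In both cases $g\le-0.4$ on the periodic solution. So $g$ is then eventually negative on every solution.

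*Step 2: making the system polynomial.* Treat $s,q$ as constant states and use the variables $u_j=\varepsilon w_j$. Multiply the vector field by $s|1-(1-\varepsilon)\zeta|^2$. In real coordinates, the result is a rational polynomial field on the compact forward-invariant set

$$s\in[0,1],\qquad q\in[0,1]^k,\qquad|\zeta|=1,\qquad|u_j|\le1.$$

For fixed $s>0$, the multiplier lies between two positive constants, so the conclusions of Step 1 persist. The function $G=c\,s^{2d+1}g$ is a polynomial in these states and vanishes at $s=0$. Given a small rational $\mu>0$, choose a rational $c>0$ so that $|G|\le\mu$ on the set.

*Step 3: amplifying the sign.* Add a state $e^{i\theta}$ on the unit circle with

$$\dot\theta=1-\cos\theta+G.$$

This is polynomial in $(\cos\theta,\sin\theta)$. If $P$ has a zero in $\mathbb N^k$, then $G$ is bounded below by a positive constant on some solution. On that solution, $e^{i\theta}=-1$ at arbitrarily large times.

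Otherwise, every solution eventually has $-\mu\le G\le0$. By comparison with $\dot\theta=1-\cos\theta$, the angle is then bounded above. It crosses the arcs $\{1-\cos\theta\ge2\mu\}$ only upward, with speed at least $\mu$. Hence it eventually avoids them, and $|e^{i\theta}-1|\le2\sqrt\mu$.

Take $x=(e^{i\theta}-1,\ \mu s,\ \mu q,\ \mu\zeta,\ \mu u)$. In the first case $\beta_0\ge2$. In the second case $\beta_0\le2\sqrt\mu+\mu\sqrt{2k+2}$, which is at most $\varepsilon_0$ for small $\mu$. ∎

## V. Benchmark Systems

We apply the results analytically to the two examples of [6], both with $h(x)=x_1$. No networks were trained or verified for this paper.

### A. Reverse Duffing Oscillator

Let $\dot x_1=x_2^3$ and $\dot x_2=-x_1$, on $\mathcal X=\{x_1^2/2+x_2^4/4\le c\}$ with $c\ge1/4$, and let $B\ne0$. Every orbit is periodic or stationary, so $\Omega=\mathcal X$. For the trivial pair and any $C^1$ encoder, (11) and Theorem 1 give the two-sided estimate

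$$\mathcal B-2L\gamma_{\mathcal G}\bar R\le\beta_0\le\mathcal B$$

at every noise level.

The bound (4) behaves differently. Let $b_0=\mathcal E+\mathcal Lc_1\bar{\mathcal R}$ be its noise-free value. On the orbit through $(0,\pm s)$, with $0<s\le1$, we have $|x_2|\le s$ and so $|x_1(-t)|\le s^3t$. Thus

$$\|\mathcal T(0,\pm s)\|\le c_3s^3,\qquad c_3=\int_0^\infty t\|e^{At}B\|\,dt.$$

Integrating the residual along backward orbits gives $\|\hat{\mathcal T}-\mathcal T\|\le\gamma_{\mathcal G}\bar{\mathcal R}$ on $\mathcal X$. Comparing the reconstructions of $(0,s)$ and $(0,-s)$ then yields $s\le b_0+\mathcal Lc_3s^3$. Hence $b_0>0$. If $b_0\le1/2$, the choice $s=2b_0$ shows that the right side of (4) is at least

$$\frac{\gamma_{\mathcal W}\,\bar v}{8c_3\,b_0^2}.$$

For fixed $\bar v>0$, this diverges as $b_0\to0$.

The true error need not diverge. Suppose $\mathcal T$ is injective on $\mathcal X$; see [2], [3] for choices of $(A,B)$ that ensure this. Extend its inverse continuously to a map $\mathcal T^*$ on $\mathbb R^{n_z}$. Take decoders converging locally uniformly to $\mathcal T^*$, and encoders from Proposition 4 with $(1+L)\delta^\alpha\to0$. Then $b_0\to0$, while $\mathcal B$ and $\beta_0$ both converge to

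$$\max_{x\in\mathcal X,\,w\in\mathcal W}\|\mathcal T^*(\mathcal T(x)+\bar vw)-x\|.$$

This limit is finite and tends to zero with $\bar v$.

### B. Van der Pol Oscillator

Let $\dot x_1=x_2$ and $\dot x_2=\mu(1-x_1^2)x_2-x_1$, with $\mu>0$, on any nonempty compact forward-invariant set. The limit cycle $\Gamma$ is asymptotically stable with basin $\mathbb R^2\setminus\{0\}$. By the converse Lyapunov theorem [24], there is a smooth proper nonnegative function on this basin whose derivative along the flow is negative off $\Gamma$.

For small $\delta$, the $\delta$-trajectories cross any fixed compact band of positive levels only downward, so no periodic one enters its interior. Hence

$$\mathcal C\subset\mathcal X\cap(\Gamma\cup\{0\})\subset\Omega,$$

and Theorem 1 gives $\inf\mathcal B=\beta_0$. Remark 3 gives the same exactness for the residual-corrected observer, under the hypotheses stated there.

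Even the coarse estimate (16) improves the number reported in [6]. For $A=-\operatorname{diag}(2,4,6,8,10)$ and $B=\mathbf 1_5$, we have $\gamma_{\mathcal G}=1/2$ and $\gamma_{\mathcal W}=\|A^{-1}B\|<0.605$. The reported constants are $\bar{\mathcal R}=0.0077$, $\mathcal L=23$ and $\mathcal E=0.023$, with $\bar v=0.033$. Provided they hold on a forward-invariant set and on the tube of Remark 2, they give the bound $0.571$ in place of $0.685$.

## VI. Conclusion

For a Lipschitz plant on a compact forward-invariant set, an encoder and two scalar networks certify the robust ultimate error of a KKL observer with Lipschitz decoder to any accuracy. On both benchmarks this is the true worst-case ultimate error. The width exponent is optimal for one-hidden-layer tanh networks when $n_x\ge2$, and no effective method is complete for the undisturbed error of all rational polynomial plants.

The converse results establish existence. They do not bound the network weights or guarantee that training finds a certificate. It also remains open whether deeper networks or structured plants allow substantially smaller certificates.

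## References

[1] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Systems & Control Letters*, vol. 34, 1998.

[2] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, 2006.

[3] L. Brivadis, V. Andrieu, P. Bernard, and U. Serres, "Further remarks on KKL observers," *Systems & Control Letters*, vol. 172, 2023.

[4] L. da C. Ramos, F. Di Meglio, V. Morgenthaler, L. F. F. da Silva, and P. Bernard, "Numerical design of Luenberger observers for nonlinear systems," *Proc. CDC*, 2020.

[5] M. U. B. Niazi, J. Cao, M. Barreau, and K. H. Johansson, "KKL observer synthesis for nonlinear systems via physics-informed learning," arXiv:2501.11655.

[6] H. Berin-Costain, H. Wang, K. Morris, and J. Liu, "Verifiable error bounds for physics-informed neural KKL observers," arXiv:2603.20434.

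[7] H. Berin-Costain, J. Liu, and K. Morris, "Residual-corrected physics-informed neural network KKL observers with input-to-state stability guarantees," arXiv:2611.13411.

[8] C. Conley, *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[9] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: from Conley theory to time functions," arXiv:1512.08410.

[10] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8, 1996.

[11] W. D. Kalies, K. Mischaikow, and R. C. A. M. VanderVorst, "An algorithmic approach to chain recurrence," *Found. Comput. Math.*, vol. 5, 2005.

[12] S. Ratschan, "Converse theorems for safety and barrier certificates," arXiv:1701.03948.

[13] D. Goluskin, "Bounding extrema over global attractors using polynomial optimisation," arXiv:1807.09814.

[14] C. Schlosser and M. Korda, "Converging outer approximations to global attractors using semidefinite programming," arXiv:2005.03346.

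[15] V. Murali, A. Trivedi, and M. Zamani, "Closure certificates," arXiv:2305.17519.

[16] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[17] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, vol. 18, 2002.

[18] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Computation*, vol. 8, 1996.

[19] P. L. Bartlett and R. C. Williamson, "The VC dimension and pseudodimension of two-layer neural networks with discrete inputs," *Neural Computation*, vol. 8, 1996.

[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[21] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

[22] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434.

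[23] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[24] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.
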